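# UNIQUENESS OF PARAFAC WHEN THE RULE COMBINING THE FACTORS IS UNKNOWN: CONDITIONS FOR CONTINUOUS, SMOOTH AND POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The uniqueness of PARAFAC is usually proved by assuming that the contributions of the factors add. Harshman (1970) found that it could survive interactions, but explained this by assigning a separate linear factor to each interaction term. Here the rule combining the factors is treated as unknown, and the factors need not be independent.

For continuous rules with a continuous inverse, a necessary and sufficient condition is given for the factors to be determined up to order and separate monotone transformations. The setting is error-free data, positive occasion loadings, and a population in which every score vector occurs. Four suitably differing occasions meet the condition for any number of factors.

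For smooth, stably invertible rules which vanish at zero, a polynomial-time procedure recovers the scores up to order and scale. It uses one $n\times n\times2$ array with normal errors of fixed variance, and has error $n^{-1/2+\varepsilon}$. The number of factors must be known. Every factor must be weaker on the second occasion, without resonance, and the scores must fill a convex body which contains zero and which this weakening maps into itself.

For polynomial rules with $r$ factors, all main effects, no constant term and any set of interactions, the required number of persons is determined to within one. This holds for almost all parameter values, given at least two occasions and more than $r$ measures and persons. An $n\times n\times n$ array can determine nearly $n^3$ interaction terms, against at most about $n^2/3$ for a linear analysis.

## CONTENTS

I. Introduction: Does Uniqueness Depend on Additivity?
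II. Development of the Non-Linear Model
III. A Uniqueness Theorem for Continuous Rules
IV. An Analysis Procedure for Smooth Rules
V. The Size of an Adequate Data Set for Polynomial Rules
VI. The Results in Relation to Other Multi-Modal and Non-Linear Models
References

## I. INTRODUCTION: DOES UNIQUENESS DEPEND ON ADDITIVITY?

The case for giving PARAFAC factors an explanatory meaning rests on two assumptions. The first is Cattell's (1944) principle of proportional profiles (PP): between occasions, each real influence grows or shrinks as a whole. The second is that the influences combine by addition. Only the first expresses an idea of what a factor is. If uniqueness depended on the second, the case would fail wherever influences saturate, compete or moderate one another.

Harshman (1970, Section VI) saw this difficulty. He added products of factor contributions to the model, and recovered two interacting factors from synthetic data. Slow computation prevented him from studying when data are adequate for such models. He also observed that the investigator seldom knows which non-linear model to fit.

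### The Limits of a Linear Analysis

His remedy was to run a linear analysis, in which each interaction appears as a further factor, and then to look for relations among the loadings. This requires the linear solution to be unique with one factor for every term of the rule.

For an $n\times n\times n$ array, Jennrich's theorem in the same article allows $n$ terms, and Kruskal's (1977) allows about $3n/2$. Counting parameters shows that no theorem on generic linear models can allow more than $n^3/(3n-2)$. Yet a polynomial of degree seven in four factors has 329 terms, and a general continuous rule has no finite expansion at all.

### What Can Be Determined without It?

This article shows that proportional change can determine the factors without additivity. The amount of data needed depends on the regularity of the rule.

| Rule | Data | Main conditions | Conclusion |
|---|---|---|---|
| Continuous, with continuous inverse (Theorem 1) | Error-free, all score vectors present | Positive occasion loadings satisfying a necessary and sufficient sign condition | Unique up to order and monotone transformations |
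| Smooth, stably invertible, zero at zero (Theorem 2) | Noisy $n\times n\times2$ array | Non-resonant weakening of all factors; scores fill a suitable convex body containing zero | Computable up to order and scale, at nearly the best rate |
| Polynomial, with main effects and no constant (Theorem 3) | Finite, error-free, generic | More measures and persons than factors; two or more occasions; one person beyond the parameter count | Rule and loadings unique among models with no more factors and terms |

## II. DEVELOPMENT OF THE NON-LINEAR MODEL

Let there be $r\ge2$ factors, indexed by $\rho$ and $\sigma$, and $I$ persons, $J$ measures and $K$ occasions. Their loadings are vectors $a_i,b_j,c_k$ with $r$ entries each. The sign $\circ$ denotes the entrywise product, and $t^\mu$ means $\prod_\rho t_\rho^{\mu_\rho}$.

Harshman's linear and interaction models both have the form

$$(1)\qquad x_{ijk}=f(a_i\circ b_j\circ c_k).$$

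The function $f$ will be called the *rule*. In the linear model it is $t_1+\dots+t_r$.

In Sections III and IV, each measure is allowed its own rule:

$$(2)\qquad x_{ijk}=F_j(a_i\circ c_k),\qquad F=(F_1,\dots,F_J).$$

Model (1) is the case $F_j(t)=f(b_j\circ t)$. In these two sections the occasion loadings are positive, and scaled so that $c_1=(1,\dots,1)$.

On a single occasion, any invertible transformation of the scores can be absorbed into $F$. This is the non-linear form of the rotation problem. The question is when further occasions remove it.

## III. A UNIQUENESS THEOREM FOR CONTINUOUS RULES

### Rival Explanations

Suppose that $F:\mathbb R^r\to\mathbb R^J$ is an *embedding*, that is, a homeomorphism onto its image. The data are the set of response patterns

$$\mathcal P=\{(F(a\circ c_1),\dots,F(a\circ c_K)):a\in\mathbb R^r\}.$$

If $F$ is proper and the scores have full support, as correlated normal scores do, then $\mathcal P$ is the support of the distribution of responses.

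A rival explanation will not be required to have proportional changes. It need only let each factor change separately. Thus a *rival* consists of an embedding $G:\mathbb R^s\to\mathbb R^J$ and maps $\psi_k(u)=(\psi_{k1}(u_1),\dots,\psi_{ks}(u_s))$ such that

$$\mathcal P=\{(G(\psi_1(u)),\dots,G(\psi_K(u))):u\in\mathbb R^s\}.$$

Here each $\psi_{k\rho}$ is an increasing homeomorphism of $\mathbb R$, and $\psi_1$ is the identity. A person with true scores $a$ receives the rival scores $h(a)=G^{-1}(F(a))$.

Define the *log profile* of factor $\rho$ by

$$\gamma_\rho=(\log c_{2\rho},\dots,\log c_{K\rho}).$$

**Sign condition.** Every non-trivial relation $\sum_\rho\nu_\rho\gamma_\rho=0$ has at least two positive and at least two negative coefficients.

### The Basic Theorem

**Theorem 1.** *For every embedding $F$, the following are equivalent.*

*(a) The sign condition holds.*

*(b) Every rival has $s=r$ and, after its factors are reordered, satisfies $h(a)=(h_1(a_1),\dots,h_r(a_r))$ with each $h_\rho$ strictly monotone.*

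*If (a) fails, then (b) fails even for a proportional rival with the true occasion loadings.*

*If (a) holds and the rival is proportional, with loadings $c'_k$, then $c'_{k\rho}=c_{k\rho}^{\,p_\rho}$ for some $p_\rho>0$. If in addition $F$ and $G$ have derivatives of rank $r$ at zero, then $p_\rho=1$ and each $h_\rho$ is linear.*

**Proof.** Assume (a). No $\gamma_\rho$ is zero, and for each $\rho$ there is a vector $\xi$ with

$$(3)\qquad \xi\cdot\gamma_\rho=0,\qquad \xi\cdot\gamma_\sigma<0\quad(\sigma\ne\rho).$$

Otherwise, by the separation theorem in $\mathbb R^{K-1}/\mathbb R\gamma_\rho$, a convex combination of the other profiles would be a multiple of $\gamma_\rho$. That is a non-trivial relation with at most one negative coefficient.

The embeddings $F$ and $G$ have the same image. So $h$ is a homeomorphism of $\mathbb R^r$ onto $\mathbb R^s$, and $s=r$. Equality of the patterns gives $h(c_k\circ a)=\psi_k(h(a))$. Translate the rival scores so that $h(0)=0$.

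For an integer vector $\mathbf n=(n_2,\dots,n_K)$, let $g=\prod_kc_k^{n_k}$, so that $\log g_\rho=\mathbf n\cdot\gamma_\rho$. By iteration,

$$(4)\qquad h(g\circ a)=g'(h(a)),$$

where $g'$ acts on each coordinate by an increasing homeomorphism $g'_\rho$ fixing zero.

*The axes correspond.* Fix $\rho$. Perturbing $-\xi$ to a rational vector and clearing denominators gives a $g$ with $g_\rho<1$ and all other $g_\sigma>1$. The points which iteration of $g$ carries to zero form exactly the $\rho$th axis. The points which iteration of $g'$ carries to zero form a product of intervals containing zero.

By (4), $h$ maps the first set onto the second. The product is therefore closed and homeomorphic to a line, and so it is a whole coordinate axis. Reorder the rival factors so that $h$ maps each axis to itself.

*The rest of the space follows the axes.* Let $h_\rho$ be the restriction of $h$ to the $\rho$th axis. Equation (4) gives

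$$(5)\qquad g'_\rho(h_\rho(v))=h_\rho(g_\rho v).$$

Let $H$ be $h$ followed by $h_\rho^{-1}$ in each coordinate. Then $H$ is continuous, is the identity on the axes, and satisfies $H(g\circ a)=g\circ H(a)$.

Fix $\rho$, and take $\xi$ from (3). By Dirichlet's approximation theorem there are integers $q\to\infty$ and integer vectors $\mathbf n$ with $\mathbf n-q\xi\to0$. Along this sequence $g_\rho\to1$, while $g_\sigma\to0$ for $\sigma\ne\rho$. With $e_\rho$ the unit vector,

$$H_\rho(a)=g_\rho^{-1}H_\rho(g\circ a)\longrightarrow H_\rho(a_\rho e_\rho)=a_\rho .$$

So $H$ is the identity, which proves (b).

*Proportional rivals.* Here no translation is needed, since zero is the only point fixed by all the $c_k$. By (5), $g'_\rho$ contracts exactly when $g_\rho<1$. Thus $\mathbf n\cdot\gamma_\rho$ and $\mathbf n\cdot\gamma'_\rho$ have the same sign for all integer vectors, and $\gamma'_\rho=p_\rho\gamma_\rho$ with $p_\rho>0$.

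Under the assumption on derivatives, $F(a)=G(h(a))$ shows that $h$ has an invertible derivative at zero. For $g_\rho<1$ and $v\ne0$,

$$\frac{h_\rho(g_\rho^lv)}{g_\rho^lv}=g_\rho^{\,l(p_\rho-1)}\,\frac{h_\rho(v)}{v}.$$

As $l\to\infty$, the left side has a finite non-zero limit independent of $v$. Hence $p_\rho=1$ and $h_\rho$ is linear.

*Necessity.* If (a) fails, there are two cases.

In the first, $\gamma_\rho=\sum_{\sigma\ne\rho}\nu_\sigma\gamma_\sigma$ with $\nu\ge0$ and $\nu\ne0$. Replace $a_\rho$ by

$$a_\rho+\prod_{\sigma\ne\rho}|a_\sigma|^{\nu_\sigma}.$$

In the second, $\sum_\sigma\nu_\sigma\gamma_\sigma=0$ with $\nu\ge0$ and $\nu\ne0$. Choose $\rho$ so that $\nu_\sigma>0$ for some $\sigma\ne\rho$, and replace $a_\rho$ by

$$a_\rho\Big(1+\prod_\sigma|a_\sigma|^{\nu_\sigma}\Big).$$

Leave the other scores unchanged. In either case the resulting map $h$ is a homeomorphism which commutes with multiplication by every $c_k$. So $G(u)=F(h^{-1}(u))$ is a proportional rival, and its $\rho$th factor depends on at least two true factors. ∎

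### How Many Occasions Are Needed?

For $r\ge3$, the sign condition makes any three log profiles independent, so at least four occasions are necessary.

Four can suffice for every $r$. Take $\gamma_\sigma=(1,\sigma,\sigma^2)$. Any relation then satisfies $\sum_\sigma\nu_\sigma(\sigma-\rho)^2=0$ for each $\rho$. If all coefficients other than $\nu_\rho$ are non-negative, they must vanish, and then $\nu_\rho$ does too. The condition survives small changes in the loadings, because the unit vectors with at most one negative entry form a compact set.

Haphazard occasions are less efficient. Wendel (1962) showed that $l$ independent, identically and symmetrically distributed vectors in general position in $\mathbb R^d$ lie in an open half-space with probability $\Pr\{\mathrm{Bin}(l-1,\tfrac12)\le d-1\}$. Suppose the log loadings are independent standard normal variables before scaling. Then (3) is solvable for a given $\rho$ with probability $\Pr\{\mathrm{Bin}(r-2,\tfrac12)\le K-3\}$. By a union bound, as $r\to\infty$ the probability of uniqueness tends to one if $K\ge(\tfrac12+\varepsilon)r$. It tends to zero if $K\le(\tfrac12-\varepsilon)r$.

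## IV. AN ANALYSIS PROCEDURE FOR SMOOTH RULES

When the rule is smooth, two occasions can be enough, and the factors can be computed from noisy data.

### Assumptions

Let $I=J=n$ and $K=2$, and write $\lambda=c_2$. The number $r$ is known. All constants below are independent of $n$.

**(A) Scores.** The $a_i$ are independent draws from a density on a convex body $\Omega$, bounded below there. The body contains zero, possibly on its boundary.

**(B) Occasions.** Each $\lambda_\rho$ lies in $(0,1)$, and $\lambda\circ\Omega\subset\Omega$. There is no *resonance*: $\lambda^\mu\ne\lambda_\rho$ for every non-negative integer vector $\mu\ne e_\rho$.

**(C) Rule.** $F_j(0)=0$. On a closed ball containing $\Omega$ in its interior, the derivatives of $F_j$ of each order are bounded uniformly in $j$, and for some $\kappa>0$,

$$\frac1n\sum_j\big(F_j(t)-F_j(t')\big)^2\ge\kappa^2|t-t'|^2 .$$

**(D) Errors.** The data are (2) plus independent centered normal errors of fixed variance, independent of the scores.

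For example, (C) holds with probability tending to one in model (1) when $f$ is a polynomial with all main effects and no constant, and the $b_j$ are drawn from a density with bounded support. This is because the moment matrix of the monomials $b^\mu$ is positive definite.

Some restriction on $\lambda$ is unavoidable. A resonance permits the smooth substitution $a_\rho+a^\mu$. If one factor grows while another shrinks, some product $M=|a_\rho|^{\nu_1}|a_\sigma|^{\nu_2}$ with positive exponents is unchanged. This permits the smooth substitution $a_\rho(1+e^{-1/M})$.

### The Computational Technique

Fix a small $\eta>0$, and put $h=n^{-\eta}$, $q=\lceil1/\eta\rceil$ and $D=3r+1$. Let $\Pi$ select the first $r$ coordinates of $\mathbb R^D$. Let $\mathcal H$ be a Sobolev space on $\mathbb R^D$ of fixed order greater than $q+D/2$. Its norm controls all derivatives up to order $q$.

1. Replace each of the two $n\times n$ slices by its best approximation of rank $\lceil n^\eta\rceil$.

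2. Draw one $D\times n$ standard normal matrix $W$. Multiply the smoothed responses of person $i$ on occasion $k$ by $W/\sqrt n$, and call the result $z_{ik}$.

3. Regress $\Pi z_{i2}$ on polynomials of degree less than $q$ in $\Pi z_{i1}$, with weights $\max(0,1-|z_{i1}|/h)$. Let $\hat\lambda_\rho$ and $\hat u_\rho$ be the eigenvalues and unit left eigenvectors of the fitted derivative at zero.

4. For each $\rho$, let $\hat g_\rho\in\mathcal H$ minimize

$$(6)\qquad \frac1n\sum_i\big(g(z_{i2})-\hat\lambda_\rho g(z_{i1})\big)^2+\big|\nabla g(0)-\Pi^{T}\hat u_\rho\big|^2+\frac1n\|g\|_{\mathcal H}^2 .$$

The estimated scores are $\hat a_{i\rho}=\hat g_\rho(z_{i1})$.

By the representer theorem, (6) is a linear system in at most $n+D$ unknowns. The procedure thus uses only matrix decompositions and linear systems of size $O(n)$.

**Theorem 2.** *Under (A)–(D) there is a constant $C$, depending only on $r$ and $\lambda$, with the following property. For every sufficiently small $\eta$, after reordering the factors and for suitable non-zero multipliers $s_\rho$,*

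$$|\hat\lambda_\rho-\lambda_\rho|+\Big(\frac1n\sum_i(\hat a_{i\rho}/s_\rho-a_{i\rho})^2\Big)^{1/2}=O_P\big(n^{-1/2+C\eta}\big).$$

The exponent $1/2$ for the scores could not be improved even if $F$ and $\lambda$ were known. Two score vectors at distance $n^{-1/2}$ give response distributions with bounded Kullback–Leibler divergence.

**Proof.** Call a quantity *small* if it is $O_P(n^{-1/2+C\eta})$, and *moderate* if it is $O_P(n^{C\eta})$. The constant $C$ may increase from line to line, but depends only on $r$ and $\lambda$. Multiplicative constants may depend on $\eta$. "RMS" means root mean square.

*Step 1.* Cover $\Omega$ by cubes whose side is a suitable multiple of $n^{-\eta/r}$. On each, expand $F_j(a\circ c_k)$ in $a$ to degree $rq$. This places each error-free slice within $O(1/n)$, entry by entry, of a matrix $Z$ of rank at most $R=\lceil n^\eta\rceil$.

Let $Y$ be the observed slice, $\hat Z$ its truncation and $U$ its error matrix. Since $\hat Z$ fits at least as well as $Z$,

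$$\|\hat Z-Z\|_F^2\le2\langle Y-Z,\hat Z-Z\rangle\le2\big(\sqrt{2R}\,\|U\|_{\rm op}+O(1)\big)\|\hat Z-Z\|_F .$$

As $\|U\|_{\rm op}=O_P(\sqrt n)$, the RMS error of $\hat Z$ is small.

*Step 2.* Put $\Psi=WF/\sqrt n$. Since $W$ is independent of the data, the RMS of $z_{ik}-\Psi(a_i\circ c_k)$ is small. The Sobolev norms of $\Psi$ on the ball have bounded expectations, so its derivatives of each order are uniformly $O_P(1)$.

Consider $\int_0^1d\Psi(t'+\tau(t-t'))v\,d\tau$ as a function of $(t,t',v)$, with $|v|\le1$. Its Lipschitz constant is $O_P(1)$. At triples with $v=(t-t')/|t-t'|$, it is by (C) an isotropic normal vector with variance at least $\kappa^2$.

These triples have a $\delta$-net of $O(\delta^{-3r})$ points. For fixed $L$, the probability that the vector is shorter than $2L\delta$ at some net point is $O(\delta^{D-3r})=O(\delta)$. It follows that

$$\inf_{t\ne t'}\frac{|\Psi(t)-\Psi(t')|}{|t-t'|}$$

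is bounded away from zero in probability. Also $E=\Pi\,d\Psi(0)$ has independent normal rows with covariance at least $\kappa^2$ times the identity, so $E^{-1}=O_P(1)$.

Condition on $W$ and on these bounds. The inverse function theorem gives smooth left inverses of $\Psi$ on balls of fixed radius about the points of $\Psi(\Omega)$. Near zero, use $z\mapsto(\Pi\Psi)^{-1}(\Pi z)$. A partition of unity joins them into a map $g^*$ with

$$(7)\qquad g^*(\Psi(a))=a\ \ (a\in\Omega),\qquad dg^*(0)=E^{-1}\Pi,\qquad \|g^*_\rho\|_{\mathcal H}=O_P(1).$$

*Step 3.* First replace each $z_{ik}$ by $\Psi(a_i\circ c_k)$. Only persons with $|a_i|=O(h)$ then receive weight. For them the response is a smooth function of the regressor, with derivative $E\,\mathrm{diag}(\lambda)E^{-1}$ at zero.

Use the monomials in $\Pi z/h$ as a basis. By convexity, $\Omega$ contains a ball of radius proportional to $h$ on which the weight is at least $1/2$. So the expected weighted moment matrix has least eigenvalue at least a constant times $h^r$. Its sampling error is $O_P(n^{-1/2})$. By Taylor's theorem the fitted derivative has error $O_P(h^{q-r-1})$, which is small.

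Restoring the $z_{ik}$ changes each entry of the normal equations by at most $O(1/h)$ times a small quantity. The fitted derivative therefore still has small error.

The $\lambda_\rho$ are distinct by (B). Hence $\hat\lambda_\rho-\lambda_\rho$ and $\hat u_\rho-u_\rho$ are small, where $u_\rho$ is a unit vector with $u_\rho^TE=s_\rho e_\rho^T$. Both $s_\rho$ and $1/s_\rho$ are $O_P(1)$.

*Step 4.* By (7), the value of (6) at $g=s_\rho g^*_\rho$ is the square of a small quantity. The same is then true at $\hat g_\rho$, and in particular $\|\hat g_\rho\|_{\mathcal H}$ is moderate. Put

$$w(a)=\hat g_\rho(\Psi(a)),\qquad Q(a)=w(\lambda\circ a)-\lambda_\rho w(a).$$

The derivatives of $Q$ up to order $q$ are moderate. The RMS of the $Q(a_i)$ is small, and so is $\nabla w(0)-s_\rho e_\rho$.

Choose $d$ with $(\max_\sigma\lambda_\sigma)^d\le\frac12\min_\sigma\lambda_\sigma$, and take $\eta$ so small that $q>d$. The derivatives of $Q$ up to order $d$ are uniformly small on $\Omega$, as the following argument shows.

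Lay down a grid whose side is a small multiple of $h$. By convexity, every $a\in\Omega$ is within $O(h)$ of a grid cube inside $\Omega$. For each such cube, sum the moment matrix of the centered and scaled monomials of degree less than $q$ over the persons in the cube, and divide by $n$. By Hoeffding's inequality, with probability tending to one all these matrices have least eigenvalue at least a constant times $h^r$.

The Taylor polynomial of $Q$ at $a$, of degree $q-1$, differs from $Q$ on the nearby cube by $h^q$ times a moderate quantity. Its scaled coefficients are therefore $O(h^{-r/2})$ times a small quantity. Passing to derivatives of order at most $d$ costs a factor $O(h^{-d})$, so these are small.

Now differentiate the definition of $Q$:

$$\partial^\mu Q(a)=\lambda^\mu(\partial^\mu w)(\lambda\circ a)-\lambda_\rho\,\partial^\mu w(a).$$

For $|\mu|=d$, since $\lambda\circ\Omega\subset\Omega$, this gives

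$$\sup_\Omega|\partial^\mu w|\le(2/\lambda_\rho)\sup_\Omega|\partial^\mu Q|.$$

For $|\mu|<d$ and $\mu\ne e_\rho$, it gives $\partial^\mu w(0)=\partial^\mu Q(0)/(\lambda^\mu-\lambda_\rho)$. All these quantities are small.

By Taylor's theorem, $w(a)-s_\rho a_\rho$ is uniformly small on $\Omega$. Finally, the RMS of $\hat a_{i\rho}-w(a_i)$ is small, because $\hat g_\rho$ has a moderate Lipschitz constant. ∎

## V. THE SIZE OF AN ADEQUATE DATA SET FOR POLYNOMIAL RULES

Return to model (1), with loadings of either sign and

$$f(t)=\sum_{\mu\in\mathcal M}f_\mu t^\mu .$$

Here $\mathcal M$ is a set of $m$ non-zero vectors of non-negative integers. The rule has *main effects* if each $t_\rho$ occurs with a non-zero coefficient. The array is the sum of $m$ rank-one *terms*, with entries $f_\mu a_i^\mu b_j^\mu c_k^\mu$.

A change of scale in any column of loadings can be absorbed by the coefficients. So the number of free parameters is

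$$N(I)=m+r(I+J+K-3).$$

**Theorem 3.** *Let $J\ge r+1$ and $K\ge2$, and let $\mathcal M$ contain the $r$ unit vectors. Let $I_0$ be the least $I\ge r$ with $N(I)\le IJK$. For almost all real coefficients and loadings, the following hold.*

*(a) If $r\le I<I_0$, infinitely many real models with exponent set $\mathcal M$, distinct apart from order and scale, produce the array.*

*(b) If $I\ge I_0$, only finitely many do.*

*(c) If $I\ge I_0+1$, consider any real or complex polynomial model without constant term, with at most $r$ factors and at most $m$ terms of any degrees. If it produces the array, it has the same $m$ rank-one terms. If it also has main effects, it has the same rule and loadings up to order and scale.*

For $r<n$, an $n\times n\times n$ array can therefore determine as many as $n^3-n^2-r(3n-4)$ terms. An $8\times8\times8$ array with four factors can determine 368, which covers the complete polynomial of degree seven. The parameter count for a linear analysis of that array stops at 23.

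Call a model *generic* if it is a rescaling of one whose coefficients and loadings are algebraically independent over $\mathbb Q$. Equivalently, once $a_1,b_1,c_1$ are scaled to $(1,\dots,1)$, the remaining $N(I)$ numbers are algebraically independent. Almost all real models are generic. The argument below is over $\mathbb C$.

### No Parameters Are Lost

**Lemma 1.** *If $I\ge I_0$, the entries of a generic array have transcendence degree $N(I)$.*

**Proof.** It suffices to find one point at which the Jacobian has rank $N(I)$. Take $f=t_1+\dots+t_r$. For a cell $e=(i,j,k)$, write $t_e=a_i\circ b_j\circ c_k$.

The derivative with respect to $\log a_{i\rho}$ has entry $t_{e\rho}$ in the cells of person $i$, and zero elsewhere. The other two modes are similar. Call these the *linear columns*. Each of the $m-r$ exponents with $|\mu|\ge2$ gives an *interaction column*, with entries $t_e^\mu$.

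Let $S$ consist of the following cells:

- those with $k=1$ and either $i\le r$ or $j\le r$;
- those with $k=2$ and $i,j\le r$;
- those with $k\ge3$, $i\le r$ and $j=1$.

Then $|S|=r(I+J+K-2)$.

A linear $r$-factor model can match generic values on $S$. Indeed, simultaneous diagonalization of the two $r\times r$ corner slices supplies $a_1,\dots,a_r$, $b_1,\dots,b_r$, $c_1$ and $c_2$. Every remaining loading vector then solves its own non-singular system of $r$ linear equations. Hence some $|S|$ linear columns have a minor $\Delta$ on the rows $S$ which is a non-zero polynomial in the loadings.

Give each cell the weight $w(e)=\alpha_i+\beta_j+\delta_k$, where

$$\alpha_i=\begin{cases}0&i\le r\\2&i>r,\end{cases}\qquad
\beta_j=\begin{cases}0&j=1\\1&1<j\le r\\3&j>r,\end{cases}\qquad
\delta_k=\begin{cases}0&k=1\\2&k=2\\3&k>2.\end{cases}$$

The cells of $S$ are exactly those of weight at most 3.

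Since $N(I)\le IJK$, there is a set $S'$ of $m-r$ further cells. Form the square matrix with rows $S\cup S'$, the chosen linear columns, and all the interaction columns. Its size is $N(I)$.

Multiply $a_i,b_j,c_k$ by $T^{\alpha_i},T^{\beta_j},T^{\delta_k}$, and divide row $e$ by $T^{w(e)}$. The linear columns are now free of $T$, and the interaction entries are $T^{(|\mu|-1)w(e)}t_e^\mu$.

Expand the determinant according to the rows assigned to the interaction columns. An assignment which uses a row of $S$ omits a row of $S'$, and exchanging the two raises the power of $T$. The coefficient of the highest possible power is therefore

$$(8)\qquad \Delta\sum_\pi\pm\prod_\mu t_{\pi(\mu)}^{\,\mu},$$

where $\pi$ runs over the bijections onto $S'$ which maximize $\sum_\mu|\mu|\,w(\pi(\mu))$.

It remains to show that this sum does not cancel. Perturb $\alpha,\beta,\delta$ slightly so that the resulting cell weights $\tilde w(e)$ are distinct. Choose $v$ near $(1,\dots,1)$ so that the numbers $\mu\cdot v$ are distinct. There are loadings with $t_{e\rho}=\exp(\tau\tilde w(e)v_\rho)$.

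By the strict rearrangement inequality, exactly one bijection maximizes $\sum_\mu(\mu\cdot v)\tilde w(\pi(\mu))$, namely the order-preserving one. For small perturbations it is among the bijections in (8), and its term dominates as $\tau\to\infty$. Thus (8) is a product of two non-zero polynomials. ∎

### The Surface of Possible Responses

For any exponent set, put $y(a)=(a^\mu)_{\mu\in\mathcal M}$, and let $Y$ be the closure of $y(\mathbb C^r)$. Define a linear map by

$$(Ly)_{jk}=\sum_\mu f_\mu b_j^\mu c_k^\mu y_\mu .$$

The slice of person $i$ is $Ly(a_i)$. Call $V=L(Y)$ the *response surface*.

**Lemma 2.** *Consider a generic model with $r$ factors and $J\ge r+1$, with or without main effects. If $y_0$ is zero or one of the $y(a_i)$, there is a $\kappa>0$ such that*

$$|L(y-y_0)|\ge\kappa|y-y_0|\qquad(y\in Y).$$

*Consequently $V$ is closed and irreducible, and $L:Y\to V$ is finite and birational.*

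**Proof.** Rescaling does not affect the claim, so assume that all parameters are algebraically independent. Let $Z$ be the projective closure of the directions of the vectors $y-y_0$. It has dimension at most $r$.

Intersect $Z$ successively with the hyperplanes $(Ly)_{j1}=0$, for $j=1,\dots,r+1$. At stage $j$, each remaining component has a point whose coordinates are algebraic over the parameters other than $b_j$. At that point $(Ly)_{j1}$ is a non-zero polynomial in $b_j$, and so does not vanish. The dimension drops at every stage, and the last intersection is empty. Compactness of $Z$ gives the inequality.

The case $y_0=0$ makes $L$ proper on $Y$, and hence finite. The case $y_0=y(a_i)$ shows that a generic fiber is a single point. ∎

**Lemma 3.** *Let $J\ge r+1$ and $K\ge2$. Suppose that two generic $r$-factor models have the same response surface, and that the first has main effects. Then the second can be rewritten with main effects, without changing its rank-one terms. The two then have the same $f$, $b_j$ and $c_k$, up to order and scale.*

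**Proof.** Scale both models so that $b_1=c_1=(1,\dots,1)$. For the first, let $P_\mu$ be the matrix $(b_j^\mu c_k^\mu)_{jk}$, and put $\Phi(a)=Ly(a)$.

Its measure loadings have full column rank, and no two columns of its occasion loadings are proportional. So the $P_{e_\rho}$ are independent, and any combination involving two or more of them has rank at least two. Thus

$$(9)\qquad\text{every rank-one matrix in }\operatorname{span}\{P_{e_\rho}\}\text{ is a multiple of some }P_{e_\rho}.$$

Lemma 2 gives $|\Phi(a)|\ge\kappa|a|$, and $\Phi$ is an immersion at zero. Therefore $V$ is smooth of dimension $r$ at zero, and its tangent space there is the span in (9).

Use primes for the second model. A finite birational map onto a normal variety is an isomorphism. So $L':Y'\to V$ is an isomorphism over a neighborhood of zero, and $Y'$ is smooth of dimension $r$ at zero.

The coordinate ring of $Y'$ is the algebra of the semigroup generated by $\mathcal M'$. Its cotangent space at zero has a basis indexed by the indecomposable elements of that semigroup. There are thus exactly $r$ of these. They belong to $\mathcal M'$, generate the semigroup, and are linearly independent.

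Take the corresponding monomials as new factors. This gives the second model main effects and leaves its terms unchanged. If it already had main effects, nothing is altered.

By (9), comparison of tangent spaces now shows that the two models have the same $b_j$ and $c_k$ after reordering. Rescale the scores so that all main-effect coefficients are one. Near zero, $\Phi(a)=\Phi'(\varphi(a))$ for a holomorphic $\varphi$ with $\varphi(a)=a+O(|a|^2)$.

Suppose, for some $d\ge2$, that $f$ and $f'$ agree below degree $d$ and that $\varphi(a)=a+\varphi^{(d)}(a)+O(|a|^{d+1})$, with $\varphi^{(d)}$ homogeneous of degree $d$. The terms of degree $d$ give

$$\sum_{|\mu|=d}(f_\mu-f'_\mu)\,a^\mu P_\mu=\sum_\rho\varphi^{(d)}_\rho(a)\,P_{e_\rho}.$$

Each $(f_\mu-f'_\mu)P_\mu$ therefore lies in the span in (9). But $P_\mu$ has rank one and is not a multiple of any $P_{e_\rho}$, since $b_2^\mu\ne b_{2\rho}$. Hence $f_\mu=f'_\mu$ and $\varphi^{(d)}=0$. Induction gives $f=f'$. ∎

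### Proof of Theorem 3

(a) There are more scaled parameters than entries. Near almost every real point the parametrization has constant rank, so its fibers have positive dimension.

(b) Take a generic array, and any rival with $s\le r$ factors and $m'\le m$ terms. Scale one entry of each non-zero column of rival loadings to one. At most $m'+s(I+J+K-3)$ numbers remain, and they generate a field containing the array.

By Lemma 1, $s=r$, $m'=m$, and these numbers are algebraically independent. Thus every such rival is itself generic, and its scaled parameters are algebraic over the entries of the array. For a fixed exponent set, the variety of scaled solutions therefore has dimension zero and is finite.

(c) Scale both models so that $a_1=b_1=c_1=(1,\dots,1)$. Let $\mathbb F$ be the algebraic closure of the field generated by the slices of the first $I-1$ persons. By Lemma 1, it has transcendence degree $N(I-1)$.

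In either model, these slices are polynomials in $N(I-1)$ parameters. All those parameters must therefore lie in $\mathbb F$. In particular, both response surfaces $V$ and $V'$ are defined over $\mathbb F$.

The true scores $a_I$ of the last person are algebraically independent over $\mathbb F$, and $\Phi(a_I)\in V'$. So every equation of $V'$ vanishes identically on $\Phi$, and $V\subset V'$. Since $V'$ is irreducible of dimension at most $r$, it follows that $V=V'$.

Lemma 3 now identifies the rule and the measure and occasion loadings. Lemma 2 gives $y(a'_i)=y(a_i)$, and the main effects give $a'_i=a_i$. ∎

## VI. THE RESULTS IN RELATION TO OTHER MULTI-MODAL AND NON-LINEAR MODELS

### Linear and Algebraic Uniqueness

Statement (9) is the core of the theorems of Jennrich (in Harshman, 1970) and Harshman (1972). Generic uniqueness of the linear model is now known close to its parameter count (Bocci, Chiantini and Ottaviani, 2014; Chiantini, Ottaviani and Vannieuwenhoven, 2014). Those theorems allow more factors than Theorem 3 does, but charge $I+J+K-2$ parameters for every term. Theorem 3 charges one parameter for each interaction.

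Oneto and Vannieuwenhoven (2023) prove uniqueness for entrywise products of linear PARAFAC models. In the present language, their rule is a known product of sums.

The weighting argument in Lemma 1 is in the spirit of Draisma's (2008) method for secant dimensions. Lowering a dimension by each further generic observation is also a familiar device (see Sontag, 2002).

### Non-Linear Factor and Component Analysis

The indeterminacy of two-mode non-linear models was described by McDonald (1967) and, for independent components, by Hyvärinen and Pajunen (1999). Hyvärinen and Morioka (2016) and Khemakhem et al. (2020) resolve it by using several populations, within each of which the factors are independent. Xu et al. (2026) treat rescaled dependent components under a linear rule. Von Kügelgen et al. (2025) treat non-linear rules with shifted normal scores, and obtain uniqueness up to rotation. These approaches do not need the same persons on each occasion, as the present ones do.

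The closest work on repeated measurements is that of Ahuja, Hartford and Bengio (2022a). They showed that the remaining ambiguity consists of maps which carry one system of latent changes into another. Equation (4) is an instance of their principle. They resolve it for affine changes with $r+1$ offsets, under an analyticity assumption.

Locatello et al. (2020) and Ahuja et al. (2022b) separate individual factors by changes which leave some factors fixed. In Theorem 1, all factors may change on every occasion by unknown amounts, and no derivatives are assumed. The condition is necessary as well as sufficient, and the number of occasions need not grow with $r$.

### Dynamical Systems

The proof of Theorem 1 uses transformations which are nearly neutral along one axis. This idea is familiar from the rigidity theory of commuting maps (Katok and Spatzier, 1997).

The uniqueness underlying Theorem 2 is that of the Poincaré–Sternberg linearization (Sternberg, 1957; Kvalheim and Revzen, 2021). Haller and Kaszás (2024) fit such linearizations to trajectory data. The contribution of Theorem 2 is a nearly optimal error bound for an unknown rule and a fixed level of noise. Its proof draws on spectral smoothing (J. Xu, 2018), random projection of manifolds (Baraniuk and Wakin, 2009) and sampling inequalities (Narcowich, Ward and Wendland, 2005).

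### Remaining Questions

Theorem 3 does not decide whether the finitely many solutions at $I=I_0$ reduce to one, and it supplies no algorithm. Theorem 2 is asymptotic, with constants that may grow rapidly with $r$ and $1/\eta$, and its procedure has not been tested numerically here. Theorem 1 gives no error bound. A quantitative version of it would show how far non-linear factors can be trusted when the rule is nowhere close to linear.
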